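# HOW MUCH DO CONFIDENCE THRESHOLDS LOSE WITH MANY LABELS? A CUBE-ROOT LAW FOR CONDITIONALLY I.I.D. EVIDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A common way to stop a sequential classifier is to wait until its confidence reaches a threshold attached to the predicted label. We study this rule when the model is known, the signals are i.i.d. given the label, and the predictor reports a most probable label with its exact posterior probability. Each step has a fixed cost, each error has unit cost, and there is no abstention or deadline. For two labels, time-independent thresholds are Bayes-optimal. For $K$ labels, we prove that the best such thresholds have worst-case risk $\Theta(K^{1/3})$ times the Bayes risk. The lower bound holds for every deterministic, time-independent rule based on the current label and confidence, and the upper bound needs no moment or separation assumption. The worst case includes the predictor's way of breaking ties. A second construction gives $\Omega(K^{1/3}/(\log K)^{2/3})$ for thresholds under every tie-breaking rule.

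## 1 INTRODUCTION

Confidence determines the cost of answering now, but it need not determine the value of waiting. Anonymous (2027) shows this with a two-step problem in which confidence equals the probability of correctness given the entire history. That paper also gives models in which confidence suffices for stopping. One is conditionally i.i.d. evidence about a binary label. Another is evidence that depends only on whether a frozen candidate is correct. For general multiclass evidence, its positive result requires a lumpability condition on the posterior (Propositions 3 and 4 and Corollary 1 there).

We ask how far these positive results extend if the evidence stays conditionally i.i.d. but lumpability is dropped. Without a deadline, this problem is time-homogeneous, and the Bayes rule is a fixed function of the posterior vector. We compare it with fixed functions of the report, which consists of the leading label and its probability.

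An example shows what can go wrong. Most labels are easy and are revealed within a few steps. The others are rare, and telling them apart takes too long to be worthwhile. A hard label occasionally emits a hint that points to itself, and easy labels emit misleading hints. The same report can then arise after a misleading hint, when the controller should wait, and during a long stretch without hints, when it should give up. With i.i.d. evidence these two effects compete, because a hint that is credible enough to mislead must also occur often enough to end the stretch. The balance between them gives the exponent $1/3$.

**Contributions.** All results concern the model of Section 2.

- **Lower bound.** For $M\ge8$, we construct a problem with $2M$ labels whose Bayes risk is at most $3M^{-1/3}$, while every deterministic, time-independent rule based on the report has risk at least $1/4$ (Theorem 2). The predictor in this example breaks ties in a specified way. For thresholds, the exponent $1/3$ survives every tie-breaking rule (Proposition 1).
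- **Matching upper bound.** Every problem with at most $K$ labels has label-wise thresholds whose risk is $O(K^{1/3})$ times the Bayes risk, uniformly over priors, signal laws, step costs, and tie-breaking rules (Theorem 3).

The two-label case is classical (Wald & Wolfowitz, 1948; Arrow et al., 1949). So are our basic tools: time reversal, Hellinger affinity, and repetition of a test. The new result is the worst-case dependence on $K$. Section 4 compares it with earlier work.

## 2 SETUP: REPORTS AND THRESHOLD RULES

The label $Y$ takes values in a finite set $\mathcal Y$, with prior probabilities $w_y>0$. Given $Y=y$, the signals $Z_1,Z_2,\dots$ are i.i.d. with density $f_y$ relative to a common dominating measure. Write $\mathbb P_y$ for this conditional law, $\mathbb P$ for the joint law, and $\mathcal F_t=\sigma(Z_1,\dots,Z_t)$. The likelihood and posterior are

$$\ell_t(y)=\prod_{s\le t}f_y(Z_s),\qquad \pi_t(y)=\frac{w_y\ell_t(y)}{\sum_jw_j\ell_t(j)}.$$

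For $G\subseteq\mathcal Y$, the corresponding sums over $G$ are $w(G)$ and $\pi_t(G)$.

The predictor reports an $\mathcal F_t$-measurable maximizer $\hat Y_t$ of $\pi_t$, together with $p_t=\pi_t(\hat Y_t)$. Thus $p_t=\mathbb P(Y=\hat Y_t\mid\mathcal F_t)$, which is *ideal confidence* in the terminology of Anonymous (2027).

The first step is mandatory, so stopping times are at least $1$ unless stated otherwise. For a step cost $c>0$, define

$$R(\tau)=c\,\mathbb E\tau+\mathbb P(\tau<\infty,\ \hat Y_\tau\ne Y),\qquad R^*=\inf_\tau R(\tau),$$

where the infimum is over all $(\mathcal F_t)$-stopping times. A *problem* consists of the prior, the signal laws, the step cost, and the predictor's tie-breaking rule.

**Definition 1 (Rules and their price).** *A stationary report rule has the form*

$$\tau_D=\inf\{t\ge1:(\hat Y_t,p_t)\in D\}$$

*for a fixed Borel set $D$. A threshold rule is the special case*

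$$\tau_\beta=\inf\{t\ge1:p_t\ge\beta_{\hat Y_t}\},\qquad\beta\in[0,1]^{\mathcal Y}.$$

*The price $\Pi(K)$ is the supremum of $\inf_\beta R(\tau_\beta)/R^*$ over all problems with at most $K$ labels.*

The thresholds are chosen with full knowledge of the problem. The classical two-label result says that $\Pi(2)=1$.

**Remark 1 (One common threshold is too restrictive).** Let $c=\gamma\in(0,1)$. Two labels, each of prior $(1-\gamma)/2$, reveal themselves with probability $1/2$ per step and otherwise emit $\circ$. Two more, each of prior $\gamma/2$, always emit $\star$. Stopping at the first signal other than $\circ$ has risk at most $3\gamma$. A common threshold at most $1/2$ has error at least $(1-\gamma)/4$, and a larger one has infinite expected duration. So a common threshold has unbounded price already with four labels.

## 3 THE PRICE OF CONFIDENCE THRESHOLDS

**Theorem 1 (Cube-root law).** *There is an absolute constant $C$ such that, in the model of Section 2, for every $K\ge2$,*

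$$\tfrac1{12}\lfloor K/2\rfloor^{1/3}\le\Pi(K)\le CK^{1/3}.$$

*The same bounds hold with stationary report rules in place of threshold rules.*

The lower bound is trivial for $K<16$. The rest follows from Theorems 2 and 3. We first give the examples, then three estimates for i.i.d. evidence, and finally the construction of thresholds.

### 3.1 Why Stationary Report Rules Fail

**Theorem 2 (Lower bound).** *For every integer $M\ge8$, there is a problem with $2M$ labels and a finite signal alphabet in which $R^*\le3M^{-1/3}$ and every stationary report rule has risk at least $1/4$.*

*Proof sketch.* Each of $M$ hard labels is reported with confidence $1/M$ in two situations. Accepting the report causes an error in one, and rejecting it causes a wait of order $M^{2/3}$ in the other. Full proof: Section A.1.

In this example, the predictor makes a uniform initial choice among tied labels and keeps it while the tie lasts. We can remove the dependence on this convention at a logarithmic cost.

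**Proposition 1 (Lower bound under every tie-breaking rule).** *For all sufficiently large $M$, there are a prior, signal laws, and a step cost on $2M$ labels such that, however the predictor breaks ties,*

$$\inf_\beta R(\tau_\beta)/R^*=\Omega\big(M^{1/3}/(\log M)^{2/3}\big).$$

*Proof sketch.* A small perturbation makes the leading hard label unique. It changes only at the record times of an i.i.d. sequence. Full proof: Section A.2.

**Remark 2 (Small costs do not help).** With one more label, the ratio in Theorem 2 remains at least $M^{1/3}/16$ along a family of problems in which $M$ is fixed and both $c$ and $R^*$ tend to zero (Section A.1).

### 3.2 Three Estimates for Conditionally I.I.D. Evidence

The first estimate says that if some procedure identifies a label quickly, then the posterior of that label reaches a comparable level quickly.

**Lemma 1 (Time to reach a confidence level).** *Fix a label $y$ and $\theta>0$, and let $T=\inf\{t\ge1:\pi_t(y)\ge w_y/(w_y+\theta)\}$. For every stopping time $\sigma$ with $\mathbb E\sigma<\infty$ and every $A\in\mathcal F_\sigma$,*

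$$\mathbb P_y(A)\le\frac{\mathbb P(A,\,Y\ne y)}{\theta}+\frac{\mathbb E_y\sigma}{\mathbb E_yT},$$

*with the convention $1/\infty=0$.*

*Proof sketch.* Restart $T$ repeatedly going forward, and run $\sigma$ backward on the same signals. Full proof: Section A.3.

The second estimate limits how long a label can share the posterior with labels from which one event separates it.

**Lemma 2 (Decay under a separating event).** *Let $A\in\mathcal F_d$, with $d\ge1$ and $\delta=\mathbb P_y(A)>0$. Set*

$$F=\{j:\mathbb P_j(A)\le\delta/4\},\qquad\Phi_t=\sqrt{\pi_t(y)\pi_t(F)}.$$

*For every stopping time $\rho$ and integer $s\ge0$, on $\{\rho<\infty\}$,*

$$\mathbb E[\Phi_{\rho+s}\mid\mathcal F_\rho]\le(1-\delta/8)^{\lfloor s/d\rfloor}\Phi_\rho.$$

*Proof sketch.* Each block of $d$ signals multiplies the conditional mean of $\Phi$ by a Hellinger affinity. Full proof: Section A.4.

A label can lead because its prior is large, even though it fits the data badly. The third estimate shows that no stopping time can spend almost all of its expected duration in this situation. Say that the report *fits* at time $t$ if

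$$\ell_t(Y)\le K^{1/6}\ell_t(\hat Y_t).\tag{1}$$

This always holds at $t=0$.

**Lemma 3 (The report fits a constant fraction of the time).** *There are absolute constants $K_1,C_1$ such that, if $K\ge K_1$ and $|\mathcal Y|\le K$, every bounded stopping time $\tau$ satisfies*

$$\mathbb E\tau\le C_1\sum_{t\ge0}\mathbb P(t<\tau,\ \text{the report fits at }t).$$

*Proof sketch.* Suppose the likelihood ratios of a set of heavy labels have all fallen by a fixed power of $K$. Repeating the experiment that produced this fall removes them from contention. The expected time needed is charged to the time spent before the fall, and a constant number of scales suffices. Full proof: Section A.5.

### 3.3 Thresholds That Attain the Cube-Root Rate

**Theorem 3 (Upper bound).** *There is an absolute constant $C$ such that every problem with at most $K$ labels has a threshold rule with $R(\tau_\beta)\le CK^{1/3}R^*$.*

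*Proof sketch.* Lemma 1 supplies thresholds for the labels that a nearly optimal procedure identifies well. The remaining labels have total prior $O(R^*)$. For each of them we select thresholds at random, with probabilities inversely proportional to the frequency of a misleading event. If that event is frequent, Lemma 2 shows that the label cannot lead for long, unless the truth lies in a set of small prior mass. Lemma 3 handles this exception. Some outcome of the random selection gives the required deterministic thresholds. Full proof: Section A.6.

## 4 RELATED WORK AND BROADER IMPACT

**Sequential tests of several hypotheses.** When all thresholds exceed $1/2$, our threshold rule is the multihypothesis test of Baum & Veeravalli (1994). That test and its relatives are asymptotically optimal for a fixed model as costs or error probabilities vanish (Lorden, 1967; Dragalin et al., 1999). Lorden (1977) and Fellouris & Tartakovsky (2012) prove higher-order results for related tests, and Novikov (2022) gives numerical comparisons with three hypotheses. We instead take the worst case over models, and we know of no earlier determination of its growth in $K$. Remark 2 shows that, for large $K$, asymptotic optimality of threshold rules cannot be uniform over models.

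**Confidence as a state.** Our question comes from Anonymous (2027), as does the device of two histories that share a report but call for opposite actions. Its counterexample covers policies that remember all past confidences, but its signals are not conditionally i.i.d. Our lower bound covers fewer policies in a more restricted model. Singh et al. (1994) show that deterministic memoryless policies can be arbitrarily poor under partial observation. Theorem 3 says that i.i.d. evidence limits this loss in terms of the number of labels alone.

**Online stopping and proof techniques.** For supermartingale losses with a cost per step, Ma & Tzamos (2023) obtain competitive ratios $2$ and $e/(e-1)$ with deterministic and randomized rules that may use past losses. Since $1-p_t$ is a supermartingale, the polynomial price found here depends on the restriction to stationary report rules. Our random selection of thresholds resembles randomized ski rental, with successive leading labels playing the role of fresh coins. Lemma 1 adapts the duality argument for random walks (Feller, 1971, Chapter XII). Repeating a stopped test on fresh data, as in Lemma 3, is standard; Degenne & Serré (2026) is a recent use.

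**Limitations and broader impact.** Even exact confidence and optimal tuning do not make a fixed threshold nearly optimal when there are many labels. This is a worst-case statement, and we make no empirical claim. The constant in Theorem 3 is very large, and its thresholds depend on the true model. The lower bounds do not cover rules that use the time, fresh randomness at each step, or the probabilities of non-leading labels. For examples required to work under every tie-breaking rule, a factor $(\log K)^{2/3}$ remains between our bounds.

## A PROOFS

We use optional stopping and Ville's inequality. The latter says that if $X$ is a nonnegative supermartingale, $\sigma$ is an almost surely finite stopping time, and $A\in\mathcal F_\sigma$, then

$$\mathbb P\Big(A,\ \sup_{t\ge\sigma}X_t\ge x\Big)\le\mathbb E[X_\sigma;A]/x\qquad(x>0).$$

Under $\mathbb P$, each $\pi_t(G)$ is a martingale, and $1-p_t$ is a supermartingale because it is a minimum of martingales. Under $\mathbb P_j$, each ratio $\ell_t(y)/\ell_t(j)$ is a nonnegative supermartingale. Stopping times are functions of the signal sequence, so they can be applied to any other sequence of signals.

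### A.1 Proof of the lower bound

*Proof of Theorem 2.* Set

$$c=\gamma=M^{-1/3}\le\tfrac12,\qquad\delta=\frac{1-\gamma}{2\gamma(M-1)}.$$

Since $\gamma\ge1/M$, we have $\delta\le1/(2\gamma M)=\gamma^2/2\le1/8$.

There are easy labels $\mathsf e_1,\dots,\mathsf e_M$, each of prior $(1-\gamma)/M$, and hard labels $\mathsf h_1,\dots,\mathsf h_M$, each of prior $\gamma/M$. Their signals are as follows, with $k$ drawn uniformly from $\{1,\dots,M\}$ at each step.

- Label $\mathsf e_i$ emits $\mathrm{reveal}(i)$ with probability $1/2$, and otherwise emits $\mathrm{hint}(k)$.
- Label $\mathsf h_i$ emits $\mathrm{hint}(i)$ with probability $\delta$, and otherwise emits $\mathrm{blank}(k)$.

**Two situations with the same report.** After $Z_1=\mathrm{hint}(k)$, label $\mathsf h_k$ has unnormalized posterior weight $(1-\gamma)/(2M(M-1))$. Each easy label has weight $(1-\gamma)/(2M^2)$, and the other hard labels have weight zero. The report is therefore $(\mathsf h_k,1/M)$.

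After a nonempty run of blanks from the start, the posterior is uniform on the hard labels. Let the predictor announce $\mathsf h_k$, where $Z_1=\mathrm{blank}(k)$. The report is again $(\mathsf h_k,1/M)$. Other ties are broken arbitrarily.

**Bayes risk.** Stop at the first signal that is not a hint. This takes at most two steps in expectation and makes no error on easy labels. Hence $R^*\le2c+\gamma=3\gamma$.

**Risk of a stationary report rule.** Let $I=\{k:(\mathsf h_k,1/M)\in D\}$ and $\phi=|I|/M$. If $Y$ is easy and $Z_1=\mathrm{hint}(k)$ with $k\in I$, the rule stops and errs. This event has probability $(1-\gamma)\phi/2\ge\phi/4$.

If $Z_1=\mathrm{blank}(k)$ with $k\notin I$, the rule continues at least until the first hint. The expected step cost is therefore at least

$$c\,\gamma(1-\delta)(1-\phi)/\delta\ge1-\phi.$$

Adding the two contributions gives $R(\tau_D)\ge1/4$. ∎

*Proof of Remark 2.* Fix $\varepsilon\in(0,1/2]$. Add a label of prior $1-\varepsilon$ that always reveals itself, and multiply the old priors by $\varepsilon$. Under the old labels, replace each signal independently by a null symbol with probability $1-\varepsilon$. Set $c=\varepsilon\gamma$. The predictor reports $(\mathsf e_1,(1-\gamma)/M)$ while it has seen only nulls, and otherwise ignores them.

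Stopping at the first signal that is neither a null nor a hint has risk at most $3c+\varepsilon\gamma=4\varepsilon\gamma$.

Now fix $D$ and condition on $Y$ being an old label. If the all-null report is in $D$, the conditional error is at least $(1-\varepsilon)(1-1/M)\ge1/4$. Otherwise, the preceding proof applies to the non-null signals, with expected waiting times multiplied by $1/\varepsilon$. In both cases $R(\tau_D)\ge\varepsilon/4$. ∎

### A.2 Proof of the lower bound under every tie-breaking rule

*Proof of Proposition 1.* Use the construction of Theorem 2 with

$$c=\gamma=(M\log M)^{-1/3},\qquad\delta=\frac{1-\gamma}{\gamma(M-2)},\qquad N=\Big\lfloor\frac1{2\delta}\Big\rfloor.$$

As $M\to\infty$, $N\sim\gamma M/2$. After $Z_1=\mathrm{hint}(k)$, the unique leading label is $\mathsf h_k$, now with confidence $2/M$.

Let each blank carry a pair $(k,s)\in\{1,\dots,M\}\times(0,1)$. Under $\mathsf h_i$, give this pair the density

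$$1+\eta^s\big(\mathbf 1\{k=i\}-1/M\big)$$

relative to the uniform law, where $\eta\in(0,1)$ is chosen below. As before, $R^*\le3\gamma$ for large $M$.

Condition on the first $N$ signals being blanks $(k_l,s_l)$. This event has probability $\gamma(1-\delta)^N\ge\gamma/2$. Given it, the $s_l$ are i.i.d. uniform. By symmetry among the hard labels, each $k_l$ is uniform and independent of $(s_1,\dots,s_N)$.

Fix blanks whose $s_l$ are distinct, and let $\eta\to0$. Up to a term common to all $i$, the log posterior of $\mathsf h_i$ at time $t\le N$ is

$$\sum_{l\le t:\,k_l=i}(1+o(1))\,\eta^{s_l}.$$

Thus, for all small $\eta$ and every $1\le t\le N$, we have $p_t<2/M$, and the unique leading label is $\mathsf h_{k_l}$ for the index $l\le t$ that minimizes $s_l$. The density of the $N$ blanks relative to the uniform law is at most $2^N$. By dominated convergence, we can fix $\eta$ so that this description fails with conditional probability at most $1/4$. The choice does not depend on the thresholds.

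Given $\beta$, let $I=\{k:\beta_{\mathsf h_k}\le2/M\}$, $\phi=|I|/M$, and $H_N=\sum_{l\le N}1/l$. If $\phi\ge1/(2H_N)$, misleading first hints cause error at least $\phi/4\ge1/(8H_N)$.

Suppose instead that $\phi<1/(2H_N)$. Index $l$ sets a new minimum of the sequence $(s_l)$ with probability $1/l$. So the conditional probability that some such index has $k_l\in I$ is at most $\phi H_N\le1/2$. It follows that $\mathbb P(\tau_\beta>N)\ge(\gamma/2)(1/4)$, and the step cost is at least $\gamma^2N/8\sim1/(16\log M)$.

In both cases the risk is $\Omega(1/\log M)$. Dividing by $3\gamma$ proves the claim. ∎

### A.3 Proof of the hitting-time estimate

*Proof of Lemma 1.* Work under $\mathbb P_y$ and define

$$L_t=\sum_{j\ne y}w_j\,\ell_t(j)/\ell_t(y).$$

Then $T=\inf\{t\ge1:L_t\le\theta\}$. The process $L$ is a nonnegative supermartingale, and $L_t$ is a symmetric function of $Z_1,\dots,Z_t$. A change of measure gives $\mathbb E_y[L_\sigma;A]\le\mathbb P(A,Y\ne y)$.

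Fix an integer $N\ge1$. Divide $Z_1,Z_2,\dots$ into i.i.d. blocks by applying $T\wedge N$ afresh after each block. Call $0$ and the block endpoints *renewals*, and let $u_s$ be the probability that $s$ is a renewal. The elementary renewal theorem gives

$$\frac1H\sum_{s=0}^{H-1}u_s\longrightarrow\frac1{\mathbb E_y[T\wedge N]}\qquad(H\to\infty).\tag{2}$$

Extend the signals to a two-sided i.i.d. sequence and fix $m\ge0$. Let $\sigma',A',L'$ be $\sigma,A,L$ computed from the reversed sequence $Z_m,Z_{m-1},\dots$. Let $m-\alpha$ be the last renewal at or before $m$.

Suppose $\alpha\ge\sigma'$. Then $Z_{m-\alpha+1},\dots,Z_m$ is a nonempty unfinished block, so its $L$-statistic exceeds $\theta$. By symmetry, $L'_\alpha>\theta$. Therefore

$$\mathbb P_y(A)=\mathbb P_y(A')\le\mathbb P_y\Big(A',\ \sup_{t\ge\sigma'}L'_t>\theta\Big)+\mathbb P_y(\alpha<\sigma').$$

Ville's inequality bounds the first term by $\mathbb P(A,Y\ne y)/\theta$.

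For the second term, the event $\{\sigma'>t\}$ depends only on $Z_{m-t+1},\dots,Z_m$. The event that $m-t$ is a renewal depends only on $Z_1,\dots,Z_{m-t}$. These events are independent, so

$$\mathbb P_y(\alpha<\sigma')\le\sum_{t=0}^m\mathbb P_y(\sigma>t)\,u_{m-t}.$$

The average of the right side over $0\le m<H$ is at most $\mathbb E_y\sigma\cdot H^{-1}\sum_{s<H}u_s$. Apply (2), and then let $N\to\infty$. ∎

### A.4 Proof of the decay estimate

*Proof of Lemma 2.* The map $(u,v)\mapsto\sqrt{uv}$ is concave, so $\Phi$ is a nonnegative supermartingale. In particular, it stays at zero once it gets there.

Suppose $\Phi_t>0$. Given $\mathcal F_t$, let $g$ be the density of the next $d$ signals. Let $g_y$ and $g_F$ be their densities given also $Y=y$ and $Y\in F$, respectively. Bayes' rule gives $\Phi_{t+d}=\Phi_t\sqrt{g_yg_F}/g$, and hence

$$\mathbb E[\Phi_{t+d}\mid\mathcal F_t]=\Phi_t\int\sqrt{g_yg_F}=\Phi_t\Big(1-\tfrac12\big\|\sqrt{g_y}-\sqrt{g_F}\big\|_2^2\Big).$$

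The set of $d$-tuples defining $A$ has mass $\delta$ under $g_y$ and at most $\delta/4$ under $g_F$. Restricting the norm to this set and using the triangle inequality shows that the norm is at least $\sqrt\delta/2$. The last factor is therefore at most $1-\delta/8$.

Iterate over complete blocks, use the supermartingale property for the remaining steps, and decompose over the values of $\rho$. ∎

### A.5 Proof that the report often fits

*Proof of Lemma 3.* Put $a=K^{1/12}$ and assume $a\ge e^4$. Fix a label $j$, work under $\mathbb P_j$, and write $\Lambda_t(y)=\ell_t(y)/\ell_t(j)$.

**Step 1: amplification.** Let $H$ be a nonempty set of labels and $D_s=\max_{y\in H}\Lambda_s(y)$. Suppose that $\zeta\ge1$ is a bounded stopping time, and that $D_\zeta\le1/a$ on an event $A\in\mathcal F_\zeta$ of probability $q>0$. We claim that

$$\sum_{s\ge0}\mathbb P_j(D_s>1/a)\le C_0\,\frac{\mathbb E_j\zeta}{q}\tag{3}$$

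for an absolute constant $C_0$.

Repeat $\zeta$ on fresh signals. Let $S_i$ be the end of the $i$th repetition, and let $J_i$ count how many of the first $i$ repetitions realize $A$. For $y\in H$ we have $\mathbb E_j[\Lambda_\zeta(y)a^{\mathbf 1_A}]\le1+q$. By independence,

$$\mathbb E_j[\Lambda_{S_i}(y)a^{J_i}]\le(1+q)^i\le a^{qi/4}.$$

Ville's inequality then gives

$$\mathbb P_j\Big(J_i>qi/2,\ \sup_{s\ge S_i}\Lambda_s(y)>1/a\Big)\le a^{1-qi/4}.$$

Chernoff's bound gives $\mathbb P_j(J_i\le qi/2)\le e^{-qi/8}$. Since $|H|\le a^{12}$, for all integers $i,s\ge0$,

$$\mathbb P_j(D_s>1/a)\le\mathbb P_j(S_i>s)+e^{-qi/8}+a^{13-qi/4}.\tag{4}$$

Take $i=\lceil56/q\rceil$ and $d=\lceil4i\,\mathbb E_j\zeta\rceil\le285\,\mathbb E_j\zeta/q$. By Markov's inequality and (4),

$$\mathbb P_j(D_d>1/a)\le\tfrac14+e^{-7}+a^{-1}\le\tfrac12.$$

We may therefore apply (4) again, now with the constant stopping time $d$ and the event $\{D_d\le1/a\}$. With $i=\lfloor s/d\rfloor$, this gives

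$$\mathbb P_j(D_s>1/a)\le\min\{1,\ e^{-i/16}+a^{13-i/8}\}.$$

Since $a\ge e^4$, the sum over $s$ is at most an absolute constant times $d$. This proves (3).

**Step 2: a constant number of scales.** Define

$$X_t=\frac{p_t}{\pi_t(j)}=\max_y\frac{w_y}{w_j}\Lambda_t(y)\ge1,\qquad x_k=K^2a^{-k}.$$

Note that $x_{24}=1$. For $0\le k\le24$, say that time $t$ has *type $k$* if the report does not fit and $X_t\in(x_{k+1},x_k]$. Let $O_k$ be the expected number of times $0\le t<\tau$ of type $k$. Let $U$ be the expected number of times $0\le t<\tau$ with no type. At such a time, either the report fits or $X_t>K^2$.

Set $\rho_k=\inf\{t\ge0:X_t\le x_k\}$. A time before $\rho_k$ has either no type or a type smaller than $k$. Hence

$$\mathbb E_j[\tau\wedge\rho_k]\le U+\sum_{i<k}O_i.\tag{5}$$

We next show that

$$O_k\le C_0\,\mathbb E_j[\tau\wedge\rho_k].\tag{6}$$

At a time of type $k$, we have $\Lambda_t(\hat Y_t)<a^{-2}$ and $X_t>x_k/a$. The leading label therefore belongs to

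$$H=\{y:w_y/w_j>ax_k\}.$$

Let $A=\{\rho_k<\tau\}$ and $q=\mathbb P_j(A)$. If $H$ is empty or $q=0$, then $O_k=0$. Otherwise $\rho_k\ge1$, and on $A$ every $y\in H$ satisfies

$$\Lambda_{\rho_k}(y)\le x_kw_j/w_y<1/a.$$

So (3) applies with $\zeta=\tau\wedge\rho_k$.

If $t<\tau$ has type $k$, then $A$ occurs and $t\ge\rho_k$. Moreover, its leading label $y\in H$ satisfies

$$\Lambda_t(y)/\Lambda_{\rho_k}(y)>x_{k+1}/x_k=1/a.$$

The signals after $\rho_k$ are i.i.d. and independent of the past. Thus $O_k\le q\sum_s\mathbb P_j(D_s>1/a)$, and (3) yields (6).

By (5), (6), and induction on $k$,

$$\mathbb E_j\tau=U+\sum_{k=0}^{24}O_k\le(1+C_0)^{25}\,U.$$

**Step 3: averaging over the label.** Given $\mathcal F_t$, the labels $j$ with $p_t/\pi_t(j)>K^2$ have total posterior mass at most $1/K$. Averaging the last display over the prior gives

$$\mathbb E\tau\le(1+C_0)^{25}\Big(\sum_{t\ge0}\mathbb P(t<\tau,\ \text{the report fits at }t)+\frac{\mathbb E\tau}{K}\Big).$$

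Take $C_1=2(1+C_0)^{25}$ and $K_1=\max\{e^{48},C_1\}$. Since $\tau$ is bounded, the last term can be moved to the left side. ∎

### A.6 Proof of the upper bound

*Proof of Theorem 3.* Since $K$ is only an upper bound on $|\mathcal Y|$, it suffices to treat $K$ larger than an absolute constant. Put $r=K^{1/3}$. Choose a stopping time $\sigma$ with $B:=R(\sigma)\le2R^*$, and note that $c\le B$.

If $rB\ge1$, stopping at time $1$ has risk at most $c+1\le2rB$, and we are done. Assume therefore that $rB<1$, and set

$$n=\lceil1/(rc)\rceil\le2/(rc).$$

**Step 1: resolved labels.** Define

$$B_y=cw_y\mathbb E_y\sigma+\mathbb P(\hat Y_\sigma=y,\ Y\ne y),\qquad\text{so that}\quad\sum_yB_y=B.$$

Call $y$ *resolved* if $\mathbb P_y(\hat Y_\sigma=y)\ge1/2$ and $4B_y<w_y$. Let $G$ be the set of the other labels. The labels that fail the first condition have total prior at most $2B$. Those that fail the second have total prior at most $4B$. Together with Ville's inequality, this gives

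$$w(G)\le6B,\qquad\mathbb P\Big(\sup_t\pi_t(G)\ge\tfrac12\Big)\le12B.\tag{7}$$

Give each resolved label the threshold $\beta_y=w_y/(w_y+4B_y)>1/2$. Whenever $\pi_t(y)\ge\beta_y$, label $y$ is the unique leader, so the rule stops. Apply Lemma 1 with $\theta=4B_y$ and $A=\{\hat Y_\sigma=y\}$. Whatever the other thresholds are, it gives $\mathbb E_y\tau_\beta\le4\,\mathbb E_y\sigma$. Hence

$$\mathbb E[\tau_\beta;\,Y\notin G]\le4B/c.\tag{8}$$

**Step 2: random thresholds for the other labels.** A *cell* is a pair $v=(y,b)$, where $y\in G$ and $b=2^k/K\le1$ for an integer $k\ge0$. The report lies in this cell if $\hat Y_t=y$ and $b\le p_t<2b$. Since $p_t\ge1/K$, every report with a label in $G$ lies in exactly one cell.

For each cell, define

$$A_v=\{\exists\,1\le t\le n:\ \hat Y_t=y,\ p_t\ge b,\ \pi_t(G)\le1/r\},\qquad\delta_v=\mathbb P_y(A_v).$$

Evaluating the posterior at the first such time gives

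$$\mathbb P(A_v)\le\frac{w_y\delta_v}{b},\qquad\mathbb P(A_v,\,Y\in G)\le\frac{\mathbb P(A_v)}r.\tag{9}$$

Mark the cells independently of each other, of the label, and of the signals. Cell $v$ is marked with probability

$$q_v=\min\Big\{1,\ \frac{\sqrt{Kb}}{r^2\delta_v}\Big\},$$

where $q_v=1$ if $\delta_v=0$. For $y\in G$, let $\beta_y$ be the smallest $b$ for which $(y,b)$ is marked, or $1$ if there is none.

Write $\tau=\tau_\beta$. From now on, probabilities include the marks. Conditioning on the marks makes $\tau$ an ordinary stopping time and does not change any posterior.

**Step 3: the error probability.** On $\{\tau<\infty\}$, at least one of the following five cases occurs.

1. *The announced label is resolved.* Label $y$ contributes error at most $w_y(1-\beta_y)/\beta_y=4B_y$. The total is at most $4B$.
2. *$\tau\ge\sigma$.* Since $1-p_t$ is a nonnegative supermartingale, this case contributes error at most $\mathbb E[1-p_\sigma]\le B$.
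3. *$n<\tau<\sigma$.* This has probability at most $\mathbb E\sigma/n\le rB$.
4. *$\pi_\tau(G)>1/r$.* This has probability at most $r\,w(G)\le6rB$.
5. *$\tau\le n$, $\hat Y_\tau\in G$, and $\pi_\tau(G)\le1/r$.* Then $p_\tau<1$, so $A_v$ occurs for some marked cell $v$.

By (7) and (9), the last case has probability at most

$$\sum_vq_v\,\mathbb P(A_v)\le w(G)\,\frac K{r^2}\sum_{k\ge0}2^{-k/2}\le21\,rB.$$

The total error probability is therefore at most $33\,rB$.

**Step 4: separated sets.** For a cell $v=(y,b)$ with $q_v<1$, let

$$F_v=\{j:\mathbb P_j(A_v)\le\delta_v/4\}.$$

Since $\mathbb P(A_v,Y\in G)\ge w(G\setminus F_v)\,\delta_v/4$ and $\delta_v>0$, (9) gives

$$w(G\setminus F_v)\le\frac{4w_y}{br}.\tag{10}$$

For a resolved label $y$, let $d=\lfloor1/c\rfloor\ge1$ and $A_y=\{\hat Y_\sigma=y,\ \sigma\le d\}\in\mathcal F_d$. The condition $4B_y<w_y$ implies $\mathbb E_y\sigma<1/(4c)$. Markov's inequality then gives $\mathbb P_y(A_y)\ge1/4$. With $F_y=\{j:\mathbb P_j(A_y)\le\mathbb P_y(A_y)/4\}$, we get

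$$w(G\setminus F_y)\le16\,\mathbb P(A_y,\,Y\ne y)\le16B_y\le4w_y.\tag{11}$$

Finally, (1) implies that, on $\{\hat Y_t=y\}$ and for every set $S$ of labels,

$$\mathbb P(Y\in S,\ \text{the report fits at }t\mid\mathcal F_t)\le K^{1/6}\,\frac{w(S)}{w_y}\,p_t.\tag{12}$$

**Step 5: the expected duration.** Fix $N\ge1$ and put $m=\mathbb E[\tau\wedge N]$. For events $Q_t$, write

$$\langle Q\rangle=\sum_{t\ge1}\mathbb P(t<\tau\wedge N,\ Q_t).$$

Apply Lemma 3 for each outcome of the marks and average. This gives

$$m\le C_1\big(1+\langle\text{the report fits}\rangle\big).\tag{13}$$

By (8),

$$\langle Y\notin G\rangle\le4B/c,\qquad\langle\pi_t(G)<\tfrac12\rangle\le2\,\langle Y\notin G\rangle\le8B/c.$$

It remains to count the times at which the report fits, $Y\in G$, and $\pi_t(G)\ge1/2$. At a time $1\le t<\tau$, the report cannot lie in a marked cell, so only cells with $q_v<1$ occur. There are four cases.

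*(a) The leading label $y$ is resolved and $Y\in G\setminus F_y$.* By (11) and (12), the conditional probability given $\mathcal F_t$ is at most $4K^{1/6}p_t\le4K^{1/6}\pi_t(\mathcal Y\setminus G)$. This case contributes at most

$$4K^{1/6}\langle Y\notin G\rangle\le16K^{1/6}B/c.$$

*(b) The leading label $y$ is resolved and $Y\in F_y$.* Let $\rho=\inf\{t\ge1:\pi_t(G)\ge1/2\}$. When $y$ leads, $\pi_t(y)\ge1/K$, so

$$\pi_t(F_y)\le\sqrt K\sqrt{\pi_t(y)\pi_t(F_y)}.$$

Apply Lemma 2 to each $A_y$ and sum over $y$. Given $\mathcal F_\rho$, this case has probability at most $\min\{1,K^{3/2}(31/32)^{\lfloor s/d\rfloor}\}$ at time $\rho+s$. The sum over $s$ is $O(d\log K)$. Since $\mathbb P(\rho<\infty)\le12B$ by (7), the contribution is $O(B\log K/c)$.

*(c) The report lies in a cell $v=(y,b)$ and $Y\in G\setminus F_v$.* By (10), (12), and $p_t<2b$, the conditional probability is at most $8K^{1/6}/r=8K^{-1/6}$. The contribution is at most $8K^{-1/6}m$.

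*(d) The report lies in a cell $v=(y,b)$ and $Y\in F_v$.* Let $\rho_v$ be the first $t\ge1$ at which the report lies in $v$ and $\pi_t(G)\ge1/2$. Put $\Phi_t=\sqrt{\pi_t(y)\pi_t(F_v)}$. Whenever the report lies in $v$,

$$\pi_t(F_v)\le\Phi_t/\sqrt b\qquad\text{and}\qquad\Phi_t\le\sqrt{2b}.$$

Apply Lemma 2 to $A_v\in\mathcal F_n$ from time $\rho_v$. The contribution of this cell is at most

$$\frac{8\sqrt2\,n}{\delta_v}\,\mathbb P(\rho_v<\tau)\le12\,nr^2\,q_v\,\mathbb P(\rho_v<\tau),$$

because $q_v<1$ implies $q_v\ge1/(r^2\delta_v)$.

To sum over cells, condition on the entire signal sequence. The finite times $\rho_v$ are distinct and do not depend on the marks. List their cells in time order as $v_1,v_2,\dots$. If $\rho_{v_i}<\tau$, then $v_1,\dots,v_{i-1}$ are all unmarked. Therefore

$$\sum_vq_v\,\mathbb P(\rho_v<\tau\mid Z_1,Z_2,\dots)\le\sum_iq_{v_i}\prod_{l<i}(1-q_{v_l})\le1.$$

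The sum is zero unless $\sup_t\pi_t(G)\ge1/2$. By (7), case (d) contributes at most $144\,nr^2B\le288\,rB/c$ in total.

**Step 6: conclusion.** Substitute these bounds into (13), and use $1\le B/c$ and $\log K=O(r)$. For an absolute constant $C_2$,

$$m\le C_2\,rB/c+8C_1K^{-1/6}m.$$

For $K\ge(16C_1)^6$, this gives $m\le2C_2\,rB/c$. Letting $N\to\infty$ yields $c\,\mathbb E\tau\le2C_2\,rB$.

Together with Step 3, this shows that the average of $R(\tau_\beta)$ over the marks is at most $(2C_2+33)\,rB$. Some outcome of the marks therefore gives deterministic thresholds with

$$R(\tau_\beta)\le2(2C_2+33)\,K^{1/3}R^*.\qquad∎$$
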